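# Error-Margin Sampling Is Exactly Minimax for Classifying Separated Scenarios in Nested Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

In nested simulation of a loss probability, a fixed budget of inner samples is used to decide which scenarios have a loss above a threshold. Broadie, Du and Moallemi proposed the myopic rule that always samples the scenario with the smallest error margin. We prove that this rule is exactly optimal in the indifference-zone formulation of that decision.

Suppose that the inner samples are normal with known variances or, after a known scaling, are exponential tilts of one symmetric unimodal density. Suppose also that each of the $n$ scenarios is separated from the threshold by a normalized gap of at least $\Delta$. For every budget $k\ge n$ and every nondecreasing penalty on the number of misclassified scenarios, the rule minimizes the worst-case expected penalty among all adaptive procedures. It uses neither $\Delta$, $k$ nor the penalty. It follows that the rule minimizes the worst-case mean squared error of the estimated fraction of large losses among sign-symmetric counting estimators. We also compute its exact error exponents for fixed $n$ and arbitrary nonzero gaps.

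## 1. Introduction

The probability of a large portfolio loss is often estimated in two stages. An outer stage produces scenarios, and an inner simulation estimates the loss in each of them. The usual estimate is the fraction of scenarios whose estimated loss reaches a threshold $c$. The inner stage affects this estimate only by placing scenarios on the wrong side of $c$, so its task is to classify $n$ scenarios using $k$ samples in total.

Broadie, Du and Moallemi (2011) proposed a simple rule for this task, called SEQUENTIAL. If scenario $i$ has $m_i$ samples, with average $\hat L_i$ and standard deviation $\sigma_i$, its *error margin* is $m_i|\hat L_i-c|/\sigma_i$. The next sample goes to the scenario with the smallest margin. They obtained the rule from a one-step approximation, and they analyzed a surrogate in which the scenarios are sampled independently.

This leaves open how much is lost by looking only one step ahead. The best allocation of a fixed budget solves a dynamic program whose dimension grows with $n$. One would expect its solution to depend on the remaining budget, the size of the gaps and the penalty for errors. We show that, in the indifference-zone formulation, it depends on none of these.

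All results assume the sampling model of Section 2, which includes the normal model of Broadie et al. (2011). Our contributions are the following.

1. *We prove that the myopic rule stochastically minimizes the number of errors under two-point priors.*

   Let the scenarios lie independently at normalized distance $\Delta$ above or below the threshold. Shift each margin to account for the prior odds. For every budget and every $r$, the resulting rule minimizes the probability of $r$ or more misclassifications.

2. *We prove that SEQUENTIAL is exactly minimax when all gaps are at least $\Delta$.*

   This holds simultaneously for all $\Delta$, all $k\ge n$ and all nondecreasing penalties. Competitors may know all three. For normal samples and a nonconstant penalty, SEQUENTIAL is the only minimax procedure, apart from the breaking of ties.

3. *We derive the consequences for risk estimation.*

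   Under the same separation, SEQUENTIAL has the smallest worst-case bias, and the smallest worst-case inner-stage mean squared error (MSE), among counting estimators that treat the two sides of the threshold symmetrically.

4. *We compute the exact error exponents for fixed $n$.*

   For normal samples with gaps at least $\Delta$, the minimax probability of any error has exponent $2n\Delta^2/(n+1)^2$, against $\Delta^2/(2n)$ for uniform sampling. We also give the exponents of SEQUENTIAL for arbitrary nonzero gaps.

Section 1.1 reviews earlier work. Section 2 gives the model and Section 3 the rule. The results are stated in Section 4, Section 5 discusses their limits, and the Appendix contains the main proofs.

### 1.1. Literature Review

Uniform inner sampling is analyzed by Lee and Glynn (2003) and Gordy and Juneja (2010). For a finite scenario space, Lee and Glynn also derive an allocation inversely proportional to the squared gaps. For losses with a smooth density, Broadie et al. (2011) obtain an MSE of order $k^{-4/5+\epsilon}$. Giles and Haji-Ali (2019) improve this to $k^{-1}\log^2k$ with a multilevel estimator. These are rates as the number of scenarios grows. Our question is how best to sample a given set of scenarios at a finite budget.

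The classification problem is also known as feasibility determination (Szechtman and Yücesan, 2008) and as the thresholding bandit (Locatelli et al., 2016; Tao et al., 2019). Ouhamma et al. (2021) analyze a broad class of index rules. For normal samples with common gap $\Delta$, their bounds place the optimal exponent between $\Delta^2/(8n)$ and $2\Delta^2/n$. They observe numerically that adaptive rules beat uniform sampling in this case. Manino et al. (2018) study the advantage of sampling the least certain item in crowdsourcing. Optimal fixed-budget exponents are difficult to determine in general; see Nitinawarat et al. (2013) and Degenne (2023).

The closest exact result is that of Xie and Frazier (2013). They find Bayes-optimal policies for comparison with a known standard when sampling is limited by a cost per sample or by a geometric horizon. Those assumptions let the dynamic program separate across scenarios, as in Gittins (1979). A deterministic budget does not, and Chen et al. (2015) use approximate policies for that case.

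Simple policies are known to be exactly optimal in some other finite-horizon problems. Examples are the two-armed problem of Feldman (1962) and the search for a single target in Castañón (1995). Jacka et al. (2011) prove a stochastic optimality theorem for switching among three Brownian motions. Our main theorem can be read as a counterpart, for many tests sharing a hard budget, of the symmetric case of Wald and Wolfowitz (1948).

Interchanging two consecutive samples and changing measure are standard devices, and we use both. The new step is the proof that the terms produced by the interchange have a nonnegative sum at every horizon.

## 2. Problem Formulation

Fix scenarios $\omega_1,\dots,\omega_n$ with unknown losses $L_1,\dots,L_n$. Scenario $i$ supplies inner samples $Z_{i,1},Z_{i,2},\dots$ with mean $L_i$. Given known scales $\sigma_i>0$, define
$$
Y_{i,s}\triangleq\frac{Z_{i,s}-c}{\sigma_i},\qquad S_i(m)\triangleq\sum_{s=1}^mY_{i,s}.
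$$

**Assumption 1.** *There is an even probability density $\rho$, nonincreasing on $(0,\infty)$, such that $A(\theta)\triangleq\log\int e^{\theta y}\rho(y)\,dy$ is finite on an open interval $\Theta$ symmetric about zero. The $Y_{i,s}$ are independent, and $Y_{i,s}$ has density*
$$
e^{\theta_iy-A(\theta_i)}\rho(y),\qquad \theta_i\in\Theta\setminus\{0\}.
$$

The sign of $\theta_i$ is that of $L_i-c$. We call $|\theta_i|$ the *gap* of scenario $i$. If the samples are normal with standard deviations $\sigma_i$, then $\theta_i=(L_i-c)/\sigma_i$ and $A(\theta)=\theta^2/2$. The assumption also covers some skewed laws, since $\rho$ may be any scale mixture of centered normals with an exponential moment.

A *procedure* draws $k$ samples, one at a time. It selects each scenario using the normalized samples seen so far and, possibly, independent randomization. It then labels every scenario as above or below $c$, in any way it likes. Let $N$ be the number of wrong labels.

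The associated *counting estimator* $\hat\alpha$ is the fraction of scenarios labeled above. It estimates
$$
\alpha_n\triangleq\frac1n\sum_{i=1}^n\mathbb I_{\{L_i\ge c\}},
\qquad\text{and}\qquad |\hat\alpha-\alpha_n|\le \frac Nn. \tag{1}
$$

A *penalty* is a nondecreasing function $\ell:\{0,\dots,n\}\to\mathbb R$. Throughout, $\Delta$ is a positive element of $\Theta$, and
$$
\Theta_\Delta\triangleq\{\theta\in\Theta^n:\ |\theta_i|\ge\Delta\text{ for all }i\}.
$$
The indifference-zone problem is to minimize $\sup_{\theta\in\Theta_\Delta}\mathsf E_\theta[\ell(N)]$ over all procedures.

## 3. Sequential Sampling

In this notation the error margin is $|S_i(m_i)|$. It is useful to allow a vector of offsets $z\in\mathbb R^n$.

> **Algorithm 1: SEQUENTIAL$(z)$.**
>
> 1. Set $m_i\leftarrow0$ for all $i$.
> 2. Repeat $k$ times: select the lowest index $i$ that minimizes $|z_i+S_i(m_i)|$, draw one sample in scenario $i$, and increase $m_i$ by one.
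> 3. Label scenario $i$ as above $c$ if and only if $z_i+S_i(m_i)\ge0$.

We write SEQUENTIAL for the case $z=0$. Almost surely it begins by sampling each scenario once, so it is the algorithm of Broadie et al. (2011) with one initial sample per scenario. Its selections do not depend on $\rho$ or $k$, and they require the $\sigma_i$ only up to a common factor.

A comparison of single sample paths cannot establish its optimality. A sample in a scenario with a large margin may reveal that the scenario is doubtful after all. Taking that sample early leaves time to resolve the doubt. We must show that this benefit never outweighs the cost of neglecting the smallest margin.

## 4. Analysis

Assumption 1 is in force throughout this section.

### 4.1. Exact Optimality

We begin with a Bayesian statement.

**Theorem 1.** *Let $\theta_1,\dots,\theta_n$ be independent, with $\theta_i=\Delta$ with probability $p_i\in(0,1)$ and $\theta_i=-\Delta$ otherwise. Set*
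$$
z_i=\frac1{2\Delta}\log\frac{p_i}{1-p_i}.
$$
*For every $k\ge0$ and every penalty $\ell$, SEQUENTIAL$(z)$ minimizes $\mathsf E[\ell(N)]$ over all procedures. Equivalently, it minimizes $\mathsf P(N\ge r)$ for all $r$ simultaneously.*

The proof is in Appendices A.1–A.3. When every $p_i$ is $1/2$, the offsets vanish and the optimal rule does not depend on $\Delta$. Our main result shows that this prior is least favorable.

**Theorem 2.** *Let $k\ge n$. Let $N^*_\Delta$ be the number of errors made by SEQUENTIAL when $\theta=(\Delta,\dots,\Delta)$. For every $\Delta$, every penalty $\ell$ and every procedure $\pi$,*
$$
\sup_{\theta\in\Theta_\Delta}\mathsf E^{\rm SEQ}_\theta[\ell(N)]
=\mathsf E[\ell(N^*_\Delta)]
\le2^{-n}\sum_{\theta\in\{-\Delta,\Delta\}^n}\mathsf E^\pi_\theta[\ell(N)]. \tag{2}
$$
*In particular, SEQUENTIAL is minimax over $\Theta_\Delta$.*

*If $\rho$ is everywhere positive and $\ell$ is not constant, then every minimax procedure almost surely selects a smallest margin at each step and labels by the signs of the $S_i(m_i)$.*

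The proof is in Appendix A.4. The procedure $\pi$ in (2) may be designed for the given $\Delta$, $k$, $\ell$ and $\rho$. Knowledge of these quantities therefore has no worst-case value.

### 4.2. Risk Estimation

Call a procedure *sign-symmetric* if negating all normalized samples of any one scenario almost surely leaves the selections unchanged and reverses only that scenario's label. This includes every procedure that samples each scenario at least once, allocates using counts and absolute estimated gaps, and labels by sample means. Uniform sampling and the plug-in version of the Lee–Glynn allocation are examples.

**Corollary 1.** *Fix $n$, $k\ge n$ and $\Delta$. Among sign-symmetric procedures, SEQUENTIAL minimizes each of the following.*

1. *The worst-case error $\sup_{\theta\in\Theta_\Delta}\mathsf E_\theta[g(|\hat\alpha-\alpha_n|)]$, for any nondecreasing $g$. This includes the MSE.*
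2. *For i.i.d. scenarios with $\alpha=\mathsf P(L\ge c)$, the largest absolute bias $|\mathsf E[\hat\alpha]-\alpha|$ over scenario distributions whose gaps are at least $\Delta$.*
3. *For i.i.d. scenarios whose gaps equal $\Delta$, the total MSE $\mathsf E[(\hat\alpha-\alpha)^2]$, for each $\alpha$.*

**Proof.** For a sign-symmetric procedure, the set of misclassified scenarios has the same law at all $\theta\in\{-\Delta,\Delta\}^n$. The right side of (2) thus equals the expected penalty at $(\Delta,\dots,\Delta)$, where $\alpha_n-\hat\alpha=N/n$. This gives the lower bounds $\mathsf E[g(N^*_\Delta/n)]$ in Part 1 and $\mathsf E[N^*_\Delta]/n$ in Part 2. By (1) and (2), SEQUENTIAL attains both.

In Part 3, the misclassified set is independent of the true signs. Given this set, $\hat\alpha$ has mean $\alpha+(1-2\alpha)N/n$ and variance $\alpha(1-\alpha)/n$. Hence
$$
\mathsf E[(\hat\alpha-\alpha)^2]=\frac{\alpha(1-\alpha)}n+(1-2\alpha)^2\,\frac{\mathsf E[N^2]}{n^2}.
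$$
Apply (2) with $\ell(N)=N^2$. ■

### 4.3. Asymptotic Analysis

We next evaluate the rule for fixed $n$ as $k\to\infty$. Order the gaps as $0<\Delta_1\le\dots\le\Delta_n$. For $J\in[0,A(\Delta_1)]$, let $\lambda_j(J)$ be the unique solution in $[0,\Delta_j]$ of
$$
A(\Delta_j)-A(\Delta_j-\lambda)=J.
$$
For $1\le r\le n$, define
$$
G_r(J)\triangleq2\sum_{j=1}^r\Delta_j-\lambda_1(J)-\sum_{j=1}^n\lambda_j(J).
$$
This function is continuous, strictly decreasing and positive at zero.

**Theorem 3.** *For fixed $\theta$ and $1\le r\le n$, SEQUENTIAL satisfies*
$$
\lim_{k\to\infty}-\frac1k\log\mathsf P_\theta(N\ge r)=J_r\triangleq\max\{J\in[0,A(\Delta_1)]:G_r(J)\ge0\}.
$$

The proof is in Appendix A.5. Taking equal gaps and applying Theorem 2 gives the best exponent of any procedure.

**Corollary 2.** *Fix $n$, $\Delta$ and $1\le r\le n$, and let $q=\min\{r/(n+1),1/2\}$. Then*
$$
\lim_{k\to\infty}-\frac1k\log\inf_\pi\sup_{\theta\in\Theta_\Delta}\mathsf P^\pi_\theta(N\ge r)=A(\Delta)-A\big((1-2q)\Delta\big).
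$$
*For normal samples this equals $2q(1-q)\Delta^2$.*

For normal samples and $r=1$, this exceeds the exponent of uniform sampling by the factor $4n^2/(n+1)^2$. The factor is $16/9$ for two scenarios and about $3.3$ for ten.

Theorem 3 also shows what happens away from the worst case. For normal samples, the allocation $m_j\propto\Delta_j^{-2}$ of Lee and Glynn (2003), computed from the true gaps, has error exponent $J_{\rm LG}=(\sum_j2/\Delta_j^2)^{-1}$.

**Corollary 3.** *Let the samples be normal. If $2\le n\le17$, then $J_1>J_{\rm LG}$ for all nonzero gaps. If $n\ge18$, then $J_1<J_{\rm LG}$ for some gaps.*

**Proof.** Put $w_j=2J_{\rm LG}/\Delta_j^2$ and $\delta=1-w_1=\sum_{j\ge2}w_j$. Since $J_{\rm LG}<A(\Delta_1)$, the sign of $J_1-J_{\rm LG}$ is that of
$$
\frac{G_1(J_{\rm LG})}{\sqrt{2J_{\rm LG}}}=2\sqrt{\frac\delta{1-\delta}}-\sum_{j\ge2}\frac{\sqrt{w_j}}{1+\sqrt{1-w_j}}.
$$
Each denominator in the sum exceeds $2\sqrt{1-\delta}$, and $\sum_{j\ge2}\sqrt{w_j}\le\sqrt{(n-1)\delta}$. The expression is therefore positive for $n\le17$.

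If $w_2=\dots=w_n$ and $\delta\to0$, the expression is $\sqrt\delta\,(2-\tfrac12\sqrt{n-1}+o(1))$. This is negative for $n\ge18$. ■

## 5. Conclusion

The error-margin rule was introduced as a one-step heuristic. Under Assumption 1, it solves the full allocation problem over the indifference zone, for every budget $k\ge n$ and every nondecreasing penalty.

The optimality is Bayesian for two-point priors and minimax over separated scenarios. Corollary 3 shows that it need not hold at each configuration of unequal gaps. Nor does it imply an optimal rate when the loss has positive density at the threshold. In that setting the multilevel estimators of Giles and Haji-Ali (2019), which are not counting estimators, have better guarantees. Exact optimality with unknown unequal variances, or with unequally weighted scenarios, is not settled here.

## A. Proofs

### A.1. Preliminaries

Let $\mathsf P_0$ be the measure under which every sample has density $\rho$, and let $\xi$ have that density. Under $\mathsf P_0$, sampling a scenario with margin $u$ gives it a new margin distributed as $|u+\xi|$. The transition density is
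$$
K(u,v)\triangleq\rho(u-v)+\rho(u+v),\qquad u,v\ge0.
$$
Unimodality gives
$$
K(b,v)\ge K(b',v)\qquad\text{for }0\le v<b\le b'. \tag{3}
$$
For a function on $[0,\infty)^n$, let $P_i$ denote integration of its $i$th coordinate against $K$. These operators commute.

Consider the prior of Theorem 1. Let $X_i=z_i+S_i(m_i)$ at the end of a procedure, and let $\hat\epsilon\in\{-1,1\}^n$ be its labels. Since $A$ is even and $\sum_im_i=k$, a change of measure gives
$$
\mathsf E[\ell(N)]=\frac{e^{-kA(\Delta)}}{\prod_i2\cosh\Delta z_i}\;
\mathsf E_0\Bigg[\sum_{\epsilon\in\{-1,1\}^n}e^{\Delta\epsilon\cdot X}\,\ell\big(\#\{i:\epsilon_i\ne\hat\epsilon_i\}\big)\Bigg]. \tag{4}
$$
With all other labels fixed, the sum has the form $\beta e^{\Delta\hat\epsilon_iX_i}+\beta'e^{-\Delta\hat\epsilon_iX_i}$ with $\beta\le\beta'$. It is therefore minimized by the sign of $X_i$. If $\ell$ is nonconstant, then $\beta<\beta'$, and this minimizer is unique when $X_i\ne0$.

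The minimum of the sum over all labels is $F(|X_1|,\dots,|X_n|)$, where
$$
F(y)\triangleq\sum_{I\subseteq\{1,\dots,n\}}\ell(|I|)\exp\Big(\Delta\sum_{i\notin I}y_i-\Delta\sum_{i\in I}y_i\Big). \tag{5}
$$

Define the cost of the myopic rule with $t$ samples remaining by
$$
V_0\triangleq F,\qquad V_t(y)\triangleq P_iV_{t-1}(y)\quad\text{for }i\in\operatorname*{argmin}_jy_j.
$$
By induction, $V_t$ is symmetric and does not depend on the choice of minimizer. It is bounded in absolute value by a multiple of $\exp(\Delta\sum_iy_i)$, so these integrals converge.

The regret of selecting $j$ first, and being myopic afterwards, is
$$
D_t^j\triangleq P_jV_{t-1}-V_t.
$$
It vanishes when $y_j$ is a smallest coordinate.

For any procedure, let $y^{(t)}$ be the vector of margins after $t$ samples, and let $j_t$ be its $t$th selection. Telescoping gives
$$
\mathsf E_0[F(y^{(k)})]=V_k(y^{(0)})+\sum_{t=1}^k\mathsf E_0\big[D^{j_t}_{k-t+1}(y^{(t-1)})\big]. \tag{6}
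$$
Theorem 1 follows from (4), (6) and the next proposition, which is proved in Appendix A.3.

**Proposition 1.** *For $F$ in (5), $D_t^j(y)\ge0$ for all $t\ge1$, $j$ and $y$. The inequality is strict if $\rho$ is everywhere positive, $\ell$ is nonconstant and $y_j>\min_iy_i$.*

### A.2. The Two Smallest Margins

For a locally bounded measurable function $f$ on $\{0\le u\le b\}$, define
$$
(\mathcal Tf)(u,b)\triangleq\int_0^bK(u,v)f(v,b)\,dv-\int_0^uK(b,v)f(v,u)\,dv. \tag{7}
$$
The first lemma holds for any symmetric measurable $F$ with $|F(y)|\le C\exp(\Delta\sum_iy_i)$.

**Lemma 1.**

*(i) If $y_i$ is a smallest coordinate and $j\ne i$, then at $y$,*
$$
D_{t+1}^j=P_iD_t^j-P_jD_t^i. \tag{8}
$$

*(ii) Fix $i\ne j$ and all the other coordinates. For $u\le b$, let $d_1(u,b)$ be the value of $(P_j-P_i)F$ at $(y_i,y_j)=(u,b)$, and put $d_t=\mathcal T^{t-1}d_1$. If the other coordinates are all at least $b$, then $D_t^j=d_t(u,b)$ at this point. By symmetry, $D_t^i=d_t(u,b)$ at $(y_i,y_j)=(b,u)$.*

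**Proof.** At $y$ we have $D_{t+1}^j=P_jV_t-P_iV_t$. Substitute $V_t=P_iV_{t-1}-D_t^i$ in the first term and $V_t=P_jV_{t-1}-D_t^j$ in the second. Since $P_iP_j=P_jP_i$, this gives (8).

Part (ii) holds for $t=1$ by definition. Assume it for $t$, and apply (8). If $y_i$ moves to $v\ge b$, then $y_j$ is smallest and $D_t^j=0$. If it moves to $v<b$, then $D_t^j=d_t(v,b)$. Likewise, if $y_j$ moves to $v$, then $D_t^i$ is zero for $v\ge u$ and equals $d_t(v,u)$ for $v<u$. Thus (8) becomes (7). ■

Now take $n=2$ and $F(y)=\mathbb I_{\{y_1+y_2<x\}}$, where $x\ge0$. Denote the resulting functions $d_t$ by $T_t^x$. Then
$$
T_1^x(u,b)=\mathsf P(|b+\xi|<x-u)-\mathsf P(|u+\xi|<x-b).
$$
For $x\le b$ the second probability is zero. For $x\ge b$ the two events are nested intervals for $\xi$ with the same right endpoint. Hence
$$
T_1^x(u,b)=
\begin{cases}
\mathsf P(|b+\xi|<x-u),&x\le b,\\[3pt]
\displaystyle\int_0^{b-u}K(x,v)\,dv,&x\ge b.
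\end{cases} \tag{9}
$$

**Lemma 2.** *For all $t\ge1$ and $0\le u\le b$:*

*(i) $T_t^x(u,b)=0$ if $u=b$ or $x\le u$.*

*(ii) On $x\ge b$, the function $x\mapsto T_t^x(u,b)$ is nonnegative and nonincreasing.*

**Proof.** By Lemma 1, $T_t^x(u,b)$ is the regret of selecting the margin $b$. This is zero when $u=b$. The myopic rule never decreases the larger of the two margins, so $V_t=0$ whenever one margin is at least $x$. If $u\ge x$, that condition still holds after either selection. This proves (i).

For (ii), let $\mathcal C_x$ be the set of bounded measurable functions on $\{0\le u\le b\le x\}$ that vanish at $u=b$ and are nondecreasing in $b$. Such functions are nonnegative.

The operator $\mathcal T$ maps $\mathcal C_x$ into itself. Indeed, the first integral in (7) is nondecreasing in $b$, the second is nonincreasing in $b$ by (3), and they agree at $b=u$.

By (9), $T_1^x\in\mathcal C_x$. By (9) and (3), $T_1^x-T_1^{x'}\in\mathcal C_x$ for $x'\ge x$. Applying $\mathcal T^{t-1}$ to both functions proves (ii). ■

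These functions describe the general penalty as well. In (5), fix all coordinates except $(y_i,y_j)=(u,b)$. Grouping the terms by $|I\cap\{i,j\}|$ gives
$$
F=a_0e^{\Delta(u+b)}+a_1\big(e^{\Delta(u-b)}+e^{\Delta(b-u)}\big)+a_2e^{-\Delta(u+b)},
$$
where $a_0\le a_1\le a_2$ depend only on the fixed coordinates. Therefore
$$
F=4a_1\cosh(\Delta u)\cosh(\Delta b)-\varphi(u+b),
$$
with
$$
\varphi(x)\triangleq(a_1-a_0)e^{\Delta x}-(a_2-a_1)e^{-\Delta x}.
$$
We have $\varphi'\ge0$. If $\ell$ is nonconstant, then $a_0<a_2$ and $\varphi'>0$.

Both $P_i$ and $P_j$ multiply the product of hyperbolic cosines by $e^{A(\Delta)}$, so that term cancels in $d_1$. Writing $\varphi$ as the integral of its derivative, and then applying $\mathcal T^{t-1}$, we obtain
$$
d_t(u,b)=\int_0^\infty T_t^x(u,b)\,\varphi'(x)\,dx. \tag{10}
$$
The exchanges of integrals here and below are justified by the bound $|T_t^x(u,b)|\le2^{t-1}\mathsf P(|\xi|>x-b)$, which follows from (7) and (9).

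### A.3. Any Number of Scenarios

When other margins lie between $y_i$ and $y_j$, the recursion (8) no longer involves just two coordinates. We will follow $y_i$ only until it rises above its initial value $a$. The following lemma shows that this part of the regret is already nonnegative.

**Lemma 3.** *Fix $0\le a\le b$ and $x\ge0$. For $u\in[0,a]$, define $H_1^x(u)=T_1^x(u,b)$ and*
$$
H_{t+1}^x(u)=\int_0^aK(u,v)H_t^x(v)\,dv-\int_0^uK(b,v)T_t^x(v,u)\,dv. \tag{11}
$$
*Then $H_t^x(a)\ge0$ for all $t\ge1$. The inequality is strict if $\rho$ is everywhere positive, $a<b<x$, and either $a>0$ or $t=1$.*

**Proof.** There are three cases.

*Case $x\le a$.* By Lemma 2(i), $T_t^x(v,b)=0$ for $v\in[a,b]$. Comparing (11) with (7) shows, by induction, that $H_t^x(u)=T_t^x(u,b)$. In particular, $H_t^x(a)=0$.

*Case $a\le x\le b$.* We vary $x$ over $[a,b]$. By (9), $H_1^x(u)$ is nondecreasing in $x$. For $v\le u\le a$, Lemma 2(ii) shows that $T_t^x(v,u)$ is nonincreasing in $x$. By induction in (11), $H_t^x(u)$ is nondecreasing in $x$. The first case then gives $H_t^x(a)\ge H_t^a(a)=0$.

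*Case $x\ge b$.* We vary $b$ over $[a,x]$. By (9), $H_1^x(u)$ is nondecreasing in $b$. The last integral in (11) is nonincreasing in $b$, by (3) and Lemma 2(ii). By induction, $H_t^x(u)$ is nondecreasing in $b$. At $b=a$, (11) coincides with (7), so $H_t^x(a)=T_t^x(a,a)=0$.

If $\rho$ is everywhere positive, then in the last case $H_1^x(u)$ is strictly increasing in $b$. When $a>0$, the first integral in (11) preserves strict monotonicity. ■

**Proof of Proposition 1.** We use induction on $t$. Suppose that all regrets with fewer than $t$ samples remaining are nonnegative. Fix $y$ and $j$, where $y_j$ is not a smallest coordinate. Let $y_i$ be a smallest coordinate, and put $a=y_i$ and $b=y_j$.

For $u\in[0,a]$, let $h_s(u)$ be the value of $D_s^j$ when $y_i$ is replaced by $u$. Coordinate $i$ is still smallest, so $h_1(u)=d_1(u,b)$ and (8) applies. For $s<t$, we treat its two terms as follows.

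- In $P_iD_s^j$, we discard the moves of $y_i$ above $a$. Their contribution is nonnegative by the induction hypothesis.
- In $P_jD_s^i$, only moves of $y_j$ to $v<u$ contribute. After such a move, $v$ and $u$ are the two smallest margins, so Lemma 1(ii) gives $D_s^i=d_s(v,u)$.

It follows that
$$
h_{s+1}(u)\ge\int_0^aK(u,v)h_s(v)\,dv-\int_0^uK(b,v)d_s(v,u)\,dv.
$$
The other coordinates do not change in this inequality, so the same $\varphi$ appears in (10) throughout. Comparison with (11) gives
$$
D_t^j(y)=h_t(a)\ge\int_0^\infty H_t^x(a)\,\varphi'(x)\,dx\ge0.
$$

Now suppose that $\rho$ is everywhere positive and $\ell$ is nonconstant. By Lemma 3, the last inequality is strict if $a>0$ or $t=1$. If $a=0$ and $t\ge2$, then (8) reduces to $D_t^j=P_iD_{t-1}^j$. This is positive by induction, because $y_i$ moves to a point below $b$ with positive probability. ■

### A.4. The Least Favorable Configuration

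**Proof of Theorem 2.** SEQUENTIAL is sign-symmetric when $k\ge n$. The inequality in (2) is therefore Theorem 1 with all $p_i=1/2$. To prove the equality, we show that larger gaps cannot increase the expected penalty.

Define
$$
W_t(y)\triangleq\frac{e^{-tA(\Delta)}V_t(y)}{\prod_i2\cosh\Delta y_i}.
$$
By (4), (6) and Proposition 1, $W_t(|z_1|,\dots,|z_n|)$ is the optimal Bayes risk in Theorem 1 with budget $t$. This risk is an infimum of functions affine in $p_i$, so it is concave in $p_i$. It is also symmetric about $p_i=1/2$. Hence $W_t$ is nonincreasing in each coordinate.

Run SEQUENTIAL under $\mathsf P_0$. Negating one scenario's samples changes neither their law nor the history of margins. Given that history, the signs of the nonzero current sums are therefore independent and uniform. The likelihood ratio of $\mathsf P_\theta$ to $\mathsf P_0$ is
$$
\prod_i\exp\big(\theta_iS_i(m_i)-m_iA(\theta_i)\big).
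$$
Conditioning on the margins gives two facts under $\mathsf P_\theta$.

- The margins form a Markov chain. The selected coordinate $i$ moves with density
$$
K_{\theta_i}(u,v)=K(u,v)\,\frac{\cosh\theta_iv}{e^{A(\theta_i)}\cosh\theta_iu}.
$$
- Given the margins, the final labels are wrong independently, with probabilities $(1+e^{2|\theta_i|y_i})^{-1}$.

Let $\theta\in\Theta_\Delta$. The ratio $\cosh(\theta_iv)/\cosh(\Delta v)$ is nondecreasing in $v\ge0$, so $K_{\theta_i}(u,\cdot)$ stochastically dominates $K_\Delta(u,\cdot)$. By definition, $W_t$ is obtained by integrating the smallest coordinate of $W_{t-1}$ against $K_\Delta$. Since $W_{t-1}$ is nonincreasing, $W_{k-t}(y^{(t)})$ is a supermartingale in the filtration of the margins.

Moreover, $W_0(y)$ is the expected penalty for independent errors with probabilities $(1+e^{2\Delta y_i})^{-1}$. These are at least the true conditional error probabilities. Hence
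$$
\mathsf E^{\rm SEQ}_\theta[\ell(N)]\le\mathsf E_\theta[W_0(y^{(k)})]\le W_k(0)=\mathsf E[\ell(N^*_\Delta)].
$$
This proves (2).

Finally, (2) shows that any minimax procedure is Bayes-optimal for the uniform prior. Under the additional hypotheses, (6) and the strict part of Proposition 1 force it to select a smallest margin at every step, $\mathsf P_0$-almost surely. The discussion after (4) then forces it to label by signs. The same holds under every $\mathsf P_\theta$, since the laws of the $k$ observations are equivalent. ■

### A.5. Error Exponents

**Proof of Theorem 3.** By sign symmetry, assume $\theta_j=\Delta_j$ for all $j$. Given $J$, write $\lambda_j=\lambda_j(J)$ and $\kappa_j=2\Delta_j-\lambda_j$. Since $A$ is even,
$$
\mathsf E_\theta[e^{-\lambda_jY_{j,1}}]=\mathsf E_\theta[e^{-\kappa_jY_{j,1}}]=e^{-J}. \tag{12}
$$

*Upper bound on the probability.* Take $J=J_r$. Convexity of $A$ gives $\lambda_j\le\lambda_1$. Thus, for every index $i$ and every set $I$ of size $r$,
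$$
\lambda_i+\sum_{j\notin I}\lambda_j-\sum_{j\in I}\kappa_j\le-G_r(J_r)\le0. \tag{13}
$$

Let $k>n$, and let $\Gamma$ be the largest margin held by any scenario at a moment when it is selected. Suppose it is attained by scenario $i$ after $u$ samples. Positive margins almost surely do not tie. At that moment, all other margins therefore exceed $\Gamma$, and those scenarios are never selected again. The final counts satisfy
$$
|S_j(m_j-1)|\le\Gamma\quad\text{for all }j,\qquad |S_j(m_j)|>\Gamma\quad\text{for }j\ne i.
$$

On the event $N\ge r$, choose a set $I$ of $r$ misclassified scenarios. Define $R_j$ as follows.

- For $j\notin I$, put $R_j=\lambda_jS_j(m_j-1)$. Then $R_j\le\lambda_j\Gamma$.
- For $j\in I\setminus\{i\}$, put $R_j=\kappa_jS_j(m_j)$. Then $R_j\le-\kappa_j\Gamma$.
- If $i\in I$ and $S_i(u)=\Gamma$, put $R_i=\lambda_iS_i(u)+\kappa_i(S_i(m_i)-S_i(u))$. If instead $S_i(u)=-\Gamma$, exchange $\lambda_i$ and $\kappa_i$. In both cases $R_i\le(\lambda_i-\kappa_i)\Gamma$, because $S_i(m_i)\le0$.

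By (13), $\sum_jR_j\le0$. This sum belongs to a fixed list of linear forms in the samples, indexed by the counts, $I$, $i$, $u$ and a sign. The length of the list is polynomial in $k$. Each form involves at least $k-n$ distinct samples, with coefficients $\lambda_j$ or $\kappa_j$.

By (12) and Markov's inequality, each form is nonpositive with probability at most $e^{-(k-n)J_r}$. A union bound gives $\mathsf P_\theta(N\ge r)\le e^{-kJ_r+o(k)}$.

*Lower bound on the probability.* Take $0<J<J_r$. Put $x_j=\Delta_j-\lambda_j>0$ and $v_j=A'(x_j)>0$. Define $\gamma$ by
$$
\gamma\Big(\frac2{v_1}+\sum_{j\ge2}\frac1{v_j}\Big)=1-\eta,
$$
where $\eta>0$ is small enough that $\eta<\gamma/v_1$. Define a measure $\mathsf Q$ with independent samples as follows.

- Scenario 1 has parameter $x_1$ for its first $\lfloor\gamma k/v_1\rfloor$ samples, and $-x_1$ afterwards.
- Scenarios $j=2,\dots,r$ have parameter $-x_j$.
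- Scenarios $j>r$ have parameter $x_j$.

With $\mathsf Q$-probability tending to one, all partial sums of length at most $k$ are uniformly within $o(k)$ of their means. We work on this event.

If scenario 1 is selected at count $\lfloor\gamma k/v_1\rfloor$, every other margin is then at least $\gamma k-o(k)$. Each $j\ge2$ has thus received at least $\gamma k/v_j-o(k)$ samples, and so
$$
m_1\le(2\gamma/v_1+\eta)k+o(k).
$$
This bound also holds if scenario 1 is never selected at that count.

Since $\eta<\gamma/v_1$, the margin of scenario 1 never exceeds $\gamma k+o(k)$. Consequently $m_j\le\gamma k/v_j+o(k)$ for $j\ge2$. These $n$ upper bounds sum to $k+o(k)$, so all of them are equalities up to $o(k)$. In particular, $S_1(m_1)=-v_1\eta k+o(k)$, and scenarios $1,\dots,r$ are misclassified.

A sample $Y$ drawn with parameter $x_j$ contributes $\lambda_jY-J$ to $\log(d\mathsf P_\theta/d\mathsf Q)$. One drawn with parameter $-x_j$ contributes $\kappa_jY-J$. Summing over the observed samples gives
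$$
\log\frac{d\mathsf P_\theta}{d\mathsf Q}=-k\big(J+\gamma G_r(J)+\kappa_1v_1\eta\big)+o(k).
$$
Therefore
$$
\limsup_{k\to\infty}-\frac1k\log\mathsf P_\theta(N\ge r)\le J+\gamma G_r(J)+\kappa_1v_1\eta.
$$

Let $\eta\downarrow0$ and then $J\uparrow J_r$. If $J_r<A(\Delta_1)$, then $G_r(J)\to0$ while $\gamma$ stays bounded. If $J_r=A(\Delta_1)$, then $v_1\to0$, and hence $\gamma\to0$. In either case the right side tends to $J_r$. ■
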